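# Counterfactual Estimation with Interactive Fixed Effects under Second-Moment Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines when the average treatment effect on the treated can be estimated in panels with interactive fixed effects if only the covariances of the errors are restricted. In this setting the factors need not be recoverable, and the usual least-squares counterfactual estimator can be inconsistent even with uncorrelated, homoskedastic errors. We propose a saddle-point estimator that is consistent under every treatment pattern meeting an overlap condition, with covariates, arbitrary effect heterogeneity, and factors of any strength. A matching lower bound gives a necessary and sufficient condition for consistency over all such patterns. We also obtain the minimax rate when units switch treatment a bounded number of times, and the faster minimax rate available with strong factors.

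## 1. Introduction

Imputing untreated outcomes from a factor model has become a standard way to handle time-varying confounders in time-series cross-sectional data (Gobillon and Magnac 2016; Xu 2017). Liu, Wang and Xu (2024) extend it to treatments that switch on and off. Their Propositions 1 and 3 state that the fixed effects counterfactual estimator (FEct) and its interactive fixed effects version (IFEct) are consistent for the average treatment effect on the treated (ATT). The second result, however, has two shortcomings. First, it comes with no rate and no explicit condition on the treatment pattern.

Second, it asks much of the errors. FEct is linear in the outcomes, so its accuracy depends on the errors only through their covariances. IFEct must find the factors, which requires the *realized* error matrix to have a small operator norm. Liu, Wang and Xu secure this by ruling out correlation across units and bounding higher moments.

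Related work shares this requirement. Some papers use independence or higher-order moment conditions (Bai 2009; Bai and Ng 2021; Xiong and Pelger 2023; Choi and Yuan 2024; Abadie et al. 2024). Others bound the operator norm directly, including Moon and Weidner (2015), Farias, Li and Peng (2021) for general patterns, and Armstrong, Weidner and Zeleneev (2022) for weak factors. Alexopoulos (2026) adapts the last approach to the ATT but assumes a bound on the imputation error. Averaging methods avoid estimating the factors by least squares, but they need prespecified weights that reveal every factor (Pesaran 2006; Fan and Liao 2022).

In this paper, we remove the requirement. Let $\sigma$ be the size of the errors and $\delta\le\sigma$ a covariance measure of their dependence. Uncorrelated errors with variances at most $\sigma^2$ have $\delta=\sigma/\sqrt{\min(N,T)}$. Let $\mu$ bound the leverage of the loadings and factors.

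The paper makes two contributions. The first is an estimator whose error, under every pattern with overlap, is at most of order
$$\sigma\,(\delta/\sigma)^{\kappa/\log\mu}$$
for a constant $\kappa>0$. We show that on some patterns no estimator does better, except in the constants. The second is a pair of sharper rates for common designs. The minimax rate is $\delta$ when each unit switches a bounded number of times. It is $1/\min(N,T)$ when the factors are strong, the error covariance matrix has bounded eigenvalues, and enough units and periods are never treated. To our knowledge, these are the first guarantees for this problem that use only second moments of the errors and no prespecified proxies for the factors.

We build on two existing ideas. Panel estimators can be robust to misspecifying either the loadings or the factors (Arkhangelsky et al. 2021; Dwivedi et al. 2022). Jiang and Huang (2020) take the inf-sup of a doubly robust criterion in off-policy evaluation. The new steps are the control of such a criterion, uniformly over a high-dimensional set, from second moments alone, and the lower bound showing that this control is sharp.

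The approach has limitations. It keeps strict exogeneity; see Wang and Xu (2026) on feedback. Our overlap condition requires a fixed share of untreated cells in each unit and period. We prove risk bounds rather than normal limits. Finally, the general estimator solves a nonconvex problem, and we claim no fast algorithm for it.

## 2. Counterfactual Estimators

We first state the assumptions and the estimation strategy, and then give three guarantees. All proofs are in the Supplementary Information.

### 2.1. The Framework

**Setup.** There are $N$ units and $T$ periods. Let $D_{it}$ be the treatment indicator, $O_{it}=1-D_{it}$, and $\pi>0$ the share of treated cells. We observe $Y_{it}=Y_{it}(D_{it})$. For an array indexed by units, periods or cells, $\operatorname{avg}$ is the average, $\|\cdot\|$ the root mean square, and $\langle\cdot,\cdot\rangle$ the associated inner product. We write $|\cdot|$ for the Euclidean or Frobenius norm and $\circ$ for the entrywise product.

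**Assumption 1** (*Functional form*). For $\lambda_i,f_t\in\mathbb R^r$,
$$Y_{it}(0)=X_{it}'\beta+\alpha_i+\xi_t+L_{it}+\varepsilon_{it},\qquad L_{it}=\lambda_i'f_t .$$

We scale the covariates so that $\|X\|\le1$ and write $L=\Lambda F'$. All expectations are conditional on $D,X,\alpha,\xi,\Lambda,F$. Treated outcomes are unrestricted.

**Estimand.** The target is $ATT=\pi^{-1}\langle D,Y(1)-Y(0)\rangle$, the mean effect over treated cells.

**Assumption 2** (*Exogeneity and second moments*). The errors have mean zero and $\mathbb E\|\varepsilon\|^2\le\sigma^2$. Let $\Sigma_i$ be the covariance matrix of unit $i$'s errors and $\Omega_t$ that of period $t$'s errors. For some $0<\delta\le\sigma$,
$$\operatorname{avg}_i\frac{\lambda_{\max}(\Sigma_i)}{T}\le\delta^2,\qquad \operatorname{avg}_t\frac{\lambda_{\max}(\Omega_t)}{N}\le\delta^2 .$$

This is an eigenvalue condition in the manner of Chamberlain and Rothschild (1983), imposed in both directions. For example, let $\varepsilon_{it}=m_{it}a_ib_t$, where $|m_{it}|\le\sigma$ are fixed and $a_i,b_t$ are independent fair signs. Then $\delta=\sigma/\sqrt{\min(N,T)}$ is admissible. Yet $\varepsilon$ can have full rank and operator norm of order $\sqrt{NT}$.

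A *loading candidate* is a matrix $U$ with rows $u_i'$, at most $r+1$ columns, $\operatorname{avg}_iu_iu_i'=I$, and the constant vector in its column space. A *factor candidate* $V$, with rows $v_t'$, is defined in the same way. The researcher chooses sets $\mathcal U$ and $\mathcal V$ of candidates without using the outcomes. We place no limit on the size of these sets.

**Assumption 3** (*Leverage*). Some $U^0\in\mathcal U$ spans the columns of $\Lambda$, and some $V^0\in\mathcal V$ spans the columns of $F$. All candidates satisfy $|u_i|^2\le\mu$ and $|v_t|^2\le\mu$, where $\mu\ge2$.

Only column spaces matter here. Hence $r$ is merely an upper bound, and the factors may be arbitrarily weak or strong.

**Assumption 4** (*Overlap*). There is $c\in(0,1/2]$ with the following property. For every candidate pair with $U=U^0$ or $V=V^0$, every array
$$Z_{it}=X_{it}'\gamma+u_i'y_t+x_i'v_t\tag{1}$$
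satisfies $\|O\circ Z\|^2\ge c\max\{\|Z\|^2,|\gamma|^2\}$.

Some such condition is needed, since a factor term supported on a block of treated cells cannot be told apart from a treatment effect. The condition can be checked on loadings and factors separately.

**Lemma 1** (*Checking overlap*). Let $\mathcal I$ be a set of units. Suppose that, for all $t$, all $i$, and all $j_1,\dots,j_{r+1}\in\mathcal I$,
$$\frac1N\sum_{j\in\mathcal I}O_{jt}u_ju_j'\succeq c_1I,\qquad \frac1T\sum_{t}O_{it}O_{j_1t}\cdots O_{j_{r+1}t}\,v_tv_t'\succeq c_1I .$$
Then every array (1) with $\gamma=0$ satisfies $\|O\circ Z\|^2\ge \dfrac{c_1^3}{10(r+2)^2}\|Z\|^2$.

One may therefore let $\mathcal U$ and $\mathcal V$ contain *all* candidates meeting these inequalities and the leverage bound. If $\mathcal I$ is the never-treated group, the inequalities ask that its loadings be well conditioned, and likewise the factors over each unit's untreated periods. The lemma does not require such a group. With covariates, add the noncollinearity condition $\|O\circ Z\|^2\ge c_2|\gamma|^2$. Assumption 4 then follows from the triangle inequality.

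**Estimation strategy.** The saddle-point estimator has three steps.

**Step 1.** For a candidate pair $(U,V)$, fit the linear model (1) to the untreated cells by least squares in $(\gamma,x,y)$. Take the minimum-norm solution if there are several.

**Step 2.** Impute the treated cells from this fit. Let $\widehat{ATT}(U,V)$ be the mean of observed minus imputed outcomes over those cells.

**Step 3.** Report
$$\widehat{ATT}=\inf_{U\in\mathcal U}\ \sup_{V\in\mathcal V}\ \widehat{ATT}(U,V).$$

When $r=0$, this is FEct. In general, the model in Step 1 is correct if either $U=U^0$ or $V=V^0$. Moreover,
$$\inf_U\widehat{ATT}(U,V^0)\ \le\ \widehat{ATT}\ \le\ \sup_V\widehat{ATT}(U^0,V).\tag{2}$$
The estimate is thus bracketed by correctly specified regressions, although we never learn which ones they are.

### 2.2. Three Guarantees

Let RMSE denote the root mean squared error for the ATT. Expectations of nonmeasurable quantities are outer expectations.

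**Proposition 1** (*General treatment patterns*). Under Assumptions 1–4,
$$\mathrm{RMSE}(\widehat{ATT})\le \frac{C\sigma}{\sqrt\pi}\Big(\frac\delta\sigma\Big)^{c/(2\log\mu)},$$
where $C$ depends only on $r$ and $c$. In particular, for fixed $r,c,\sigma$ and $\pi$ bounded away from zero, the estimator is consistent whenever $\log(\sigma/\delta)/\log\mu\to\infty$.

**Proposition 2** (*Boundedly many switches*). If, in addition, each unit changes treatment status at most $S$ times, then
$$\mathrm{RMSE}(\widehat{ATT})\le C\delta/\sqrt\pi,$$
where $C$ depends only on $r,c,\mu$ and $S$.

Staggered adoption is the case $S=1$. Every unit may have its own switching dates.

With strong factors, a closed-form estimator converges faster. Suppose the units in $\mathcal I$ are never treated and no unit is treated in the periods in $\mathcal J$. The rest of the pattern is arbitrary. Let $P$ project onto vectors supported on $\mathcal I$ with sum zero, and define $Q$ likewise for $\mathcal J$. A bar denotes division of a matrix by $\sqrt{NT}$. Put
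$$g=\frac{\mathbf 1}{\sqrt N}-\frac{\sqrt N}{|\mathcal I|}\mathbf 1_{\mathcal I},\qquad h=\frac{\mathbf 1}{\sqrt T}-\frac{\sqrt T}{|\mathcal J|}\mathbf 1_{\mathcal J}.$$
Given $s>0$, let $G$ be the pseudoinverse of $P\bar YQ$ after discarding singular values at most $s/2$. Define
$$\widetilde{ATT}=\pi^{-1}g'(\bar Y-\bar YG\bar Y)h .$$
This is a variant of the estimators of Amjad, Shah and Shen (2018) and Bai and Ng (2021). It retains every large singular value, including those produced by the errors.

**Proposition 3** (*Strong factors*). Let Assumptions 1–2 hold without covariates. Let $U^0,V^0$ be candidates spanning $\Lambda,F$ with $N^{-1}\sum_{\mathcal I}u_iu_i'\succeq cI$ and $T^{-1}\sum_{\mathcal J}v_tv_t'\succeq cI$. Suppose every nonzero singular value of $P\bar LQ$ is at least $s$. Then
$$\mathbb E|\widetilde{ATT}-ATT|\le\frac C\pi\Big(\nu+\frac{\delta^2}{s}\Big),\qquad \nu^2=\frac{\lambda_{\max}(\operatorname{Cov}(\operatorname{vec}\varepsilon))}{NT},$$
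where $C$ depends only on $r$ and $c$.

If $\operatorname{Cov}(\operatorname{vec}\varepsilon)\preceq\sigma^2I$ and $\sigma,s,\pi$ are fixed, the bound is $O(1/\min(N,T))$. For $N\asymp T$, the parametric rate $(NT)^{-1/2}$ therefore needs nothing beyond bounded covariance.

**Remark 1: Relation to operator-norm conditions.** Let $e=O\circ\varepsilon$. Apart from $\sigma$ and the variances of a few fixed averages, the proofs of Propositions 1–2 use only
$$\|\mathbb E\,ee'\|_{op},\ \|\mathbb E\,e'e\|_{op}\le\delta^2NT .$$
By Jensen's inequality, this is weaker than the usual condition $\mathbb E\|e\|_{op}^2\le\delta^2NT$.

**Remark 2: A sensitivity range.** The bounds in Propositions 1–2 are proved for
$$\Delta=\sup\{|\widehat{ATT}(U,V)-ATT|:\ U=U^0\text{ or }V=V^0\}.$$
For any $\hat U\in\mathcal U$, even one chosen from the data, the set $\{\widehat{ATT}(\hat U,V):V\in\mathcal V\}$ therefore comes within $\Delta$ of the truth.

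## 3. Lower Bounds

In this section, we show that a new estimator is needed and that the rates above are sharp. The *minimax risk* is the smallest worst-case mean absolute error of any estimator over the stated class. In the *block design*, $N$ and $T$ are multiples of four, and the second half of the units is treated in the second half of the periods. All examples have $r=1$ and no covariates.

**Proposition 4** (*Inconsistency of IFEct*). In the block design, there is a model with one strong factor and bounded, uncorrelated, homoskedastic errors that satisfies the conditions of Propositions 1–3. In this model, any least-squares IFEct fit with the correct rank misses the ATT by at least $1/2-o_p(1)$ as $N,T\to\infty$.

**Proposition 5** (*Sharpness of Propositions 2 and 3*). Consider the block design with $N$ large, $\mu\ge24$, and $c$ below an absolute constant. Restrict the errors to be independent across units.

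(a) There are candidate sets for which the minimax risk under Assumptions 1–4 is at least $\delta/4$.

(b) For $s\ge\delta$, the minimax risk under the conditions of Proposition 3 is at least $\delta^2/(12s)$, even with Gaussian errors.

By transposition, the same bounds hold with errors independent across periods. Neither eigenvalue condition in Assumption 2 can therefore be dropped. At $\delta^2=\sigma^2/T$, the construction has $\operatorname{Cov}(\operatorname{vec}\varepsilon)\preceq\sigma^2I$, so the rate $1/\min(N,T)$ is also sharp.

The exponent in Proposition 1 might look like an artifact of its proof. The next result shows that it is not.

**Proposition 6** (*Sharpness of Proposition 1*). There are absolute constants $c_0,K>0$ with the following property. For every $\mu\ge2^{12}$, $c\le c_0$ and $0<\delta\le\sigma$, there are arbitrarily large panels with $\pi\ge1/4$, and candidate sets, for which the minimax risk under Assumptions 1–4 is at least
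$$K^{-1}\sigma(\delta/\sigma)^{K/\log\mu}.$$

**Corollary.** Fix $r\ge1$, $\sigma$ and $c\le c_0$, and let $\mu\ge2^{12}$ and $\delta$ vary. The largest minimax risk over panels with $\pi\ge1/4$ tends to zero **if and only if** $\log(\sigma/\delta)/\log\mu\to\infty$.

The constants in Proposition 6 are large, and we do not determine how the best exponent depends on $c$.

## 4. Conclusion

Estimating the ATT under interactive fixed effects does not require estimating the factors. Covariance restrictions suffice, as they do under additive fixed effects. Table 1 collects the results.

**Table 1. Minimax rates under second-moment conditions**

| Treatment pattern | Factors | Estimator | Rate |
|---|---|---|---|
| Any pattern with overlap | Any strength | Saddle point | $\sigma(\delta/\sigma)^{\Theta(1/\log\mu)}$ |
| Boundedly many switches | Any strength | Saddle point | $\delta$ |
| Never-treated units and periods | Strong | Closed form | $1/\min(N,T)$ |

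*Note:* Rates are worst-case within each row, with $\pi$ bounded below. The last row assumes no covariates and an error covariance matrix with bounded eigenvalues.

The results suggest a short checklist:

- Check that every unit and period has enough untreated cells.
- If errors may be dependent, do not assume that the leading principal components are the confounders.
- Report how the estimate varies over factor candidates when the loadings are held fixed.

## Supplementary Information

## A. Proofs

Auxiliary symbols are local to each subsection. The constant $C$ may change from line to line.

### A.1. Checking Overlap

**Proof of Lemma 1.** Let $U$ have $d\le r+1$ columns, and put $H=N^{-1}\sum_{\mathcal I}u_ju_j'\succeq c_1I$. Replacing $(x_i,y_t)$ by $(x_i-B'u_i,\,y_t+Bv_t)$ leaves $Z$ unchanged. We may therefore assume $\sum_{\mathcal I}u_jx_j'=0$.

Set $j_0=i$, and let $\mathbb E_J$ denote $N^{-d}$ times the sum over $(j_1,\dots,j_d)\in\mathcal I^d$. Let $a_0,\dots,a_d$ be the signed maximal minors of the matrix with rows $u_{j_0}',\dots,u_{j_d}'$. Then $\sum_la_lu_{j_l}=0$, and $a_l$ does not depend on $j_l$.

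By Cauchy–Binet, $A:=\mathbb E_Ja_0^2=d!\det H>0$. For $l\ge1$, the minor $a_0$ is linear in $u_{j_l}$, so $\mathbb E_Ja_0a_lx_{j_l}=0$. Hence $z=\sum_la_lx_{j_l}$ satisfies $\mathbb E_Ja_0z=Ax_i$. Cauchy–Schwarz gives $\mathbb E_J|z|^2\ge A|x_i|^2$.

Since $z'v_t=\sum_la_lZ_{j_lt}$, the condition on $V$ gives
$$c_1|z|^2\le(d+1)\sum_{l=0}^da_l^2\operatorname{avg}_tO_{j_lt}Z_{j_lt}^2 .$$
Apply $\operatorname{avg}_i\mathbb E_J$. The normalized sum of $a_l^2$ over the indices other than $j_l$ is at most $A/c_1$, because $\operatorname{avg}_iu_iu_i'=I\preceq H/c_1$. Thus
$$\|x\|^2\le(d+1)^2c_1^{-2}\|O\circ Z\|^2 .$$
The condition on $U$ gives $c_1\|y\|^2\le2\|O\circ Z\|^2+2\|x\|^2$. Combining these with $\|Z\|^2\le2\|x\|^2+2\|y\|^2$ proves the lemma. ∎

### A.2. The Saddle-Point Estimator

For an array $x=(x_i)$ of vectors, define the seminorm
$$[x]=\Big(\operatorname{avg}_t\big|\operatorname{avg}_iO_{it}\varepsilon_{it}x_i\big|^2\Big)^{1/2}.$$
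Cauchy–Schwarz gives $[x]\le\|\varepsilon\|\,\|x\|$ for every $x$. For nonrandom arrays $x$ and $a$, Assumption 2 gives
$$\mathbb E\big([x]^2\big)\le\delta^2\|x\|^2,\qquad \mathbb E|\operatorname{avg}_{it}a_{it}\varepsilon_{it}|^2\le\delta^2\|a\|^2.\tag{A1}$$
The second bound uses Minkowski's inequality and then Cauchy–Schwarz over $t$.

Put $W=D/\sqrt\pi$, so that $\|W\|=1$. In the next two lemmas, $U=U^0$ and $V$ ranges over $\mathcal V$.

**Lemma 2.** For each $V$, there are nonrandom $\gamma,x,y$ with $|\gamma|,\|x\|,\|y\|\le2/c$ such that
$$\sqrt\pi\,|\widehat{ATT}(U^0,V)-ATT|\le R_0+\sqrt{r+1}\,[x],$$
where $R_0$ does not depend on $V$ and $\mathbb ER_0^2\le C\delta^2$. Moreover, $G_ix_i=b_i$ and $cI\preceq G_i\preceq I$, where
$$G_i=\operatorname{avg}_tO_{it}v_tv_t',\qquad b_i=\operatorname{avg}_tv_t\big(W_{it}-O_{it}X_{it}'\gamma-O_{it}u_i'y_t\big).$$

*Proof.* Let $\mathcal Z$ be the space of arrays (1). By Assumption 4, there is a unique $R\in\mathcal Z$ with
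$$\langle O\circ R,Z\rangle=\langle W,Z\rangle\quad\text{for all }Z\in\mathcal Z.\tag{A2}$$
By the normal equations, the least-squares fit $\hat Z$ satisfies $\langle W,\hat Z\rangle=\langle O\circ R,Y(0)\rangle$. Since $Y(0)-\varepsilon\in\mathcal Z$,
$$\sqrt\pi\,(\widehat{ATT}(U^0,V)-ATT)=\langle W,Y(0)-\hat Z\rangle=\langle W-O\circ R,\varepsilon\rangle .$$

Write $R$ in the form (1) with $\sum_iu_ix_i'=0$. Taking $Z=R$ in (A2) gives $c\max\{\|R\|^2,|\gamma|^2\}\le\|R\|$. Hence $\|R\|,|\gamma|\le1/c$, and $\|x\|^2+\|y\|^2=\|R-X\gamma\|^2\le4/c^2$. The first claim follows from Cauchy–Schwarz and (A1), with
$$R_0=|\langle W,\varepsilon\rangle|+\frac2c\,|\operatorname{avg}_{it}O_{it}X_{it}\varepsilon_{it}|+\frac2c\,[u].$$

Finally, let $Z$ equal $a'v_t$ in row $i$ and zero elsewhere, for an arbitrary vector $a$. Then (A2) gives $G_ix_i=b_i$, and Assumption 4 gives $G_i\succeq cI$. ∎

The remaining difficulty is that $x$ depends on $V$, whereas (A1) applies to one fixed array at a time. We resolve it by moving all dependence on $V$ into coefficients that do not vary across units.

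**Lemma 3.** Let $\omega$ be an auxiliary random index on a finite set. Suppose that its law, and scalars $a_i(\omega)\in[-1,1]$, do not depend on $V$. Suppose also that, for every $V$ and every vector $w$,
$$M_i(V)=\mathbb E_\omega\,a_i(\omega)B(\omega,V),\qquad \mathbb E_\omega|B(\omega,V)w|^2\le\Gamma^2|w|^2 .$$
Then the array $Mb=(M_ib_i)$ satisfies $\mathbb E\sup_V[Mb]^2\le C\mu\Gamma^2\delta^2$.

*Proof.* Write $b_i=\operatorname{avg}_tK_tz_{it}$, where
$$z_{it}=(W_{it},\,O_{it}X_{it}',\,O_{it}u_i')',\qquad K_t=v_t\,(1,\,-\gamma',\,-y_t').$$
The array $z$ does not depend on $V$, and $\|z\|^2\le r+3$. Also $\operatorname{avg}_t|K_t|^2\le C\mu$. By the triangle and Cauchy–Schwarz inequalities,
$$[Mb]\le\mathbb E_\omega\operatorname{avg}_t|BK_t|\,[a(\omega)z_{\cdot t}]\le(C\mu\Gamma^2)^{1/2}\Big(\mathbb E_\omega\operatorname{avg}_t[a(\omega)z_{\cdot t}]^2\Big)^{1/2}.$$
The last factor does not depend on $V$. By (A1), its second moment is at most $(r+3)\delta^2$. ∎

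**Proof of Proposition 1.** For every integer $n\ge0$,
$$x_i=\sum_{m<n}(I-G_i)^mb_i+(I-G_i)^nx_i .$$
The seminorm of the last term is at most $(2/c)(1-c)^n\|\varepsilon\|$.

Since $I-G_i=\operatorname{avg}_tD_{it}v_tv_t'$, the matrix $(I-G_i)^m$ has the form required by Lemma 3. Take $\omega=(t_1,\dots,t_m)$ uniform, $a_i=\prod_lD_{it_l}$, and $B=\prod_lv_{t_l}v_{t_l}'$. Iterating $\operatorname{avg}_t|v_tv_t'w|^2\le\mu|w|^2$ gives $\Gamma=\mu^{m/2}$. As $\mu\ge2$, summing over $m<n$ yields
$$\big(\mathbb E\sup_V[x]^2\big)^{1/2}\le C\big\{\delta\mu^{n/2}+\sigma(1-c)^n\big\}.$$
Choose
$$n=\Big\lfloor\frac{\log(\sigma/\delta)}{\log(\sqrt\mu/(1-c))}\Big\rfloor,\qquad\text{and put}\quad\theta=\frac{\log(1/(1-c))}{\log(\sqrt\mu/(1-c))}\ge\frac c{2\log\mu}.$$
Then $\delta\le\delta\mu^{n/2}\le\sigma(1-c)^n\le2\sigma(\delta/\sigma)^\theta$. With Lemma 2, this bounds the error uniformly over pairs $(U^0,V)$.

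The assumptions are symmetric in units and periods, so the same bound holds over pairs $(U,V^0)$. Inequality (2) completes the proof. ∎

**Proof of Proposition 2.** We apply Lemma 3 directly to the inverse Gram matrices. The two families of pairs now need separate arguments.

*Pairs $(U^0,V)$.* Put $n=S+1$. There are $\tau_{il}\in\{0,\dots,T\}$ with $O_{it}=\sum_{l=1}^n(-1)^{l+1}\mathbf 1\{t\le\tau_{il}\}$. Let $\phi$ be a smooth, compactly supported function with $\phi(z)=1/z$ on $[c,1]$. Then $G_i^{-1}=\Phi(\tau_{i1},\dots,\tau_{in})$, where
$$\Phi(\tau)=\phi\Big(\sum_{l=1}^n\frac{(-1)^{l+1}}T\sum_{t\le\tau_l}v_tv_t'\Big).$$
Telescoping in each coordinate gives
$$\Phi(\tau)=\sum_{J\subseteq\{1,\dots,n\}}\ \sum_{t_J\in\{1,\dots,T\}^J}\nabla_J\Phi(t_J)\prod_{l\in J}\mathbf 1\{t_l\le\tau_l\}.$$
Here $\nabla_J$ is the mixed backward difference in the coordinates in $J$, with the other coordinates set to zero.

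For symmetric $G$, write $\phi(G)=\int\hat\phi(\zeta)e^{\mathrm i\zeta G}d\zeta$. By Duhamel's formula, the $m$th derivative of $e^{\mathrm i\zeta G}$ in symmetric directions $E_1,\dots,E_m$ has operator norm at most $|\zeta|^m\prod_l\|E_l\|_{op}$. A mixed difference is an integral of such derivatives over the unit cube, with $E_l=\pm v_{t_l}v_{t_l}'/T$. Hence $\|\nabla_J\Phi\|_{op}\le C(\mu/T)^{|J|}$.

Take $\omega=(J,t_1,\dots,t_n)$ uniform, $a_i=\prod_{l\in J}\mathbf 1\{t_l\le\tau_{il}\}$, and $B=2^nT^{|J|}\nabla_J\Phi(t_J)$. Lemma 3 applies with $\Gamma\le C$, so $\mathbb E\sup_V[x]^2\le C\delta^2$.

*Pairs $(U,V^0)$.* Use Lemmas 2–3 with units and periods exchanged. The Gram matrices are $H_t=\operatorname{avg}_iO_{it}u_iu_i'\succeq cI$, and
$$H_t^{-1}=H_1^{-1}+\sum_{k=2}^T(H_k^{-1}-H_{k-1}^{-1})\mathbf 1\{k\le t\}.$$
Let $n_k$ be the number of units that switch at period $k$. The coefficient matrices have operator norms at most $w_1=1/c$ and $w_k=\mu n_k/(c^2N)$. These bounds do not depend on $U$. Drawing $\omega=k$ with probability proportional to $w_k$ gives $\Gamma=\sum_kw_k\le1/c+\mu S/c^2$.

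Lemma 2 and (2) complete the proof. ∎

### A.3. Strong Factors

**Proof of Proposition 3.** Center the columns of $\Lambda$ and $F$, absorbing the change into the additive effects. The matrices $P,Q$ and vectors $g,h$ annihilate constants, so additive effects drop out below.

The Gram condition gives $|g|^2\le1/c$, and $|Px|^2\ge c|x|^2$ on the column space of $L$. The analogous bounds hold for $h$ and $Q$. Thus $A=P\bar LQ$ has column space $P\operatorname{col}(L)$ and row space $Q\operatorname{col}(L')$. There are consequently $\omega\in\operatorname{col}(A)$ and $\psi\in\operatorname{col}(A')$, each of length at most $1/c$, with
$$(g-\omega)'\bar L=0,\qquad \bar L(h-\psi)=0 .$$

Put $E=P\bar\varepsilon Q$ and $\hat A=P\bar YQ=A+E$. Also put $\eta=P\bar\varepsilon(h-\psi)$ and $\zeta=Q\bar\varepsilon'(g-\omega)$. Then
$$P\bar Yh=\hat A\psi+\eta,\qquad Q\bar Y'g=\hat A'\omega+\zeta,\qquad g'\bar Lh=\omega'A\psi .$$
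Let $\Pi_1=I-\hat AG$, $\Pi_2=I-G\hat A$, and $\hat A_\perp=\Pi_1\hat A=\Pi_1\hat A\Pi_2$. We have $\|\hat A_\perp\|_{op}\le s/2$, $\|G\|_{op}\le2/s$, and $G=QGP$.

All treated cells lie in $\mathcal I^c\times\mathcal J^c$, so $\pi\,ATT=g'(\bar Y-\bar Y(0))h$. Expanding the estimator gives
$$\pi(\widetilde{ATT}-ATT)=(g-\omega)'\bar\varepsilon(h-\psi)+\omega'\hat A_\perp\psi+\omega'\Pi_1\eta+\zeta'\Pi_2\psi-\zeta'G\eta.\tag{A3}$$
The first term has standard deviation at most $C\nu$.

Let $A=U_A\Sigma V_A'$ be the reduced singular value decomposition, and put
$$\rho=\max\{|EV_A|,\,|E'U_A|,\,|\eta|,\,|\zeta|\}.$$
Each entry applies the errors to at most $r+1$ fixed vectors of bounded length. Assumption 2 therefore gives $\mathbb E\rho^2\le C\delta^2$.

As in Wedin (1972), the identity $\Pi_1U_A\Sigma=\hat A_\perp\Pi_2V_A-\Pi_1EV_A$ implies
$$\|\Pi_1U_A\|_{op}\le\tfrac12\|\Pi_2V_A\|_{op}+\rho/s .$$
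The transposed inequality also holds, so both norms are at most $2\rho/s$. Hence $|\Pi_1\omega|,|\Pi_2\psi|\le C\rho/s$. Each of the last four terms in (A3) is then at most $C\rho^2/s$ in absolute value. Taking expectations proves the claim. ∎

### A.4. The Block Design

Let $f(a)$ be the vector equal to $(-1)^t$ on the first half of its coordinates and to $a$ on the second half.

**Proof of Proposition 4.** Let the loadings and the factor both equal $f(1)$, of lengths $N$ and $T$. Let $\varepsilon_{it}=35a_ib_t$, with independent fair signs, and let the additive effects be zero. The conditions of Propositions 1–3 hold with fixed constants, by Lemma 1. The mean of $Y(0)$ is $1+o_p(1)$ on the treated block and $o_p(1)$ on each of the three untreated blocks.

Consider a least-squares fit $\hat\alpha_i+\hat\xi_t+x_iy_t$. Its mean squared residual on untreated cells is at most one, because $x_iy_t=\varepsilon_{it}$ is feasible. The normal equations for the additive effects make its residuals sum to zero on each untreated block. Its mean on the treated block is therefore $d_xd_y+o_p(1)$, where $d_x$ and $d_y$ are the second-half minus first-half means of $x$ and $y$.

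Let $s_x$ and $s_y$ be the standard deviations of $x$ and $y$ over their first halves. Compare fit and data in the treated-minus-control mean difference, centered over the pretreatment periods. This gives $|d_x|s_y\le1+\sqrt6+o_p(1)$. The same bound holds for $|d_y|s_x$.

Next compare fit and data on the control-by-pretreatment block, after centering its rows and columns. This gives $s_xs_y\ge35-1-\sqrt3-o_p(1)$. Hence $|d_xd_y|\le16/32$ with probability tending to one. ∎

**Proof of Proposition 5.** Fix $\kappa\ge\delta$, and set $Y(1)$ and the additive effects to zero. Consider two scenarios, indexed by $\pm$:

- The factor is $f(\pm\delta^2/\kappa^2)$.
- Treated units have loading $\kappa$ and no error.
- Control unit $i$ has loading $\kappa a_i$ and error vector $\delta b_if(\mp1)$.

For (a), take $\kappa=\delta$ and independent fair signs $a_i,b_i$. For (b), take $\kappa=3s$ and independent standard normal $a_i,b_i$. The law of $a$ is a prior on the loadings. Assumption 2 holds for each value of $a$.

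The data have the same distribution in both scenarios. In (a), this follows by exchanging $a_i$ and $b_i$. In (b), the control rows are centered Gaussian, and their only sign-dependent covariances are proportional to $\pm\delta^2\mp\delta^2=0$. However, $ATT=\mp\delta^2/\kappa$. In one scenario, any estimator therefore errs by at least $\delta^2/\kappa$ with probability at least $1/2$.

For large $N$, with probability at least $3/4$, the $a_i$ have sample variance at least $1/2$ and mean square at most $2$. On this event, the controls' contribution to the Gram matrix of $(1,\lambda_i/\kappa)$ is at least $I/12$, and the full Gram matrix is at most $3I$. The corresponding bounds for $(1,f_t)$ on pretreatment periods are $I/2$ and $2I$.

The Gram conditions of Lemma 1 and Proposition 3 thus hold with constant $1/36$. In (a), leverages are at most $24$, and we take all candidates that arise on this event. In (b), the nonzero singular value of $P\bar LQ$ is at least $\kappa/\sqrt8\ge s$. Some admissible value of the loadings therefore has risk at least $\delta^2/(4\kappa)$. ∎

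### A.5. Least Favorable Patterns

We construct a random rank-one matrix whose untreated part is an admissible error and whose treated part has a nonzero mean. The construction uses codes of the kind employed in secret sharing by Chen and Cramer (2006). Let $q=1024$.

**Lemma 4.** For each $k=16\cdot32^n$ with $n\ge1$, there are linear codes $\mathcal C\subseteq\mathcal C_2\subseteq\mathbb F_q^k$ and a word $w\in\mathbb F_q^k$ such that:

1. every nonzero word of $\mathcal C^\perp$ has weight greater than $k/8$;
2. entrywise products of two words of $\mathcal C$ lie in $\mathcal C_2$;
3. every word of $w+\mathcal C_2$ has weight greater than $k/4$.

*Proof.* For each prime power $l$ and each $n\ge1$, Garcia and Stichtenoth (1996) construct a function field over $\mathbb F_{l^2}$ with genus $\mathfrak g<l^n$ and at least $(l-1)l^n$ rational places. Take $l=32$, so that $\mathfrak g<k/16$. Choose $k$ rational places and one further rational place $P_\infty$.

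Put $a=k/4-1$. Let $\mathcal C$ and $\mathcal C_2$ consist of the evaluations, at the $k$ places, of the Riemann–Roch spaces of $aP_\infty$ and $2aP_\infty$. Property 2 is immediate. The dual of $\mathcal C$ has minimum distance at least $a-2\mathfrak g+2>k/8$, and $\dim\mathcal C_2\le2a+1<k/2$ (Stichtenoth 2009, Chapters 1–2).

At most $q^{k/2}2^kq^{k/4}<q^k$ words lie within Hamming distance $k/4$ of $\mathcal C_2$. Any other word serves as $w$. ∎

**Proof of Proposition 6.** By scaling, take $\sigma=1$. Let $\ell\ge1$ be the largest integer with $4q^\ell\le\mu$, so that $\ell\log q\ge\frac13\log\mu$. Let $k$ be the smallest length in Lemma 4 for which $m=k/16$ satisfies $q^{-\ell m}\le\delta^2$. Then
$$k\le512+3072\,\frac{\log(1/\delta)}{\log\mu}.\tag{A4}$$
By property 1, any $m+1$ coordinates of a uniform word of $\mathcal C$ are independent and uniform.

*Step 1: The pattern.* Let $N=T$, and use one index set for units and periods. Half the indices are *anchors*. They are divided equally among the labels $(j,a)\in\{1,\dots,k\}\times\mathbb F_q^\ell$ and grouped into pairs with the same label. The other half are *coded*. They are divided equally among the labels $o=(o^0,\dots,o^\ell)\in\mathcal C^{\ell+1}$. Take any $N\ge4q^{\ell(m+1)}$ for which these divisions are possible.

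Cells with two anchor indices are untreated. Cells with two coded indices are treated, so $\pi\ge1/4$. A cell with labels $o$ and $(j,a)$, in either order, is treated exactly when
$$w_j+o^0_j+\sum_{l=1}^\ell a_lo^l_j=0 .$$

*Step 2: Loadings and factors.* Draw $p=(p^1,\dots,p^\ell)$ uniformly from $\mathcal C^\ell$. Call $(j,a)$ *active* if $a=(p^1_j,\dots,p^\ell_j)$. Each label is active with probability $q^{-\ell}$. Define
$$z=w+o^0+\sum_lp^l\circ o^l,\qquad h_j=1-q\,\mathbf 1\{z_j=0\},$$
$$g(o,p)=q^{-k}\sum_{J\subseteq\{1,\dots,k\},\ |J|\le m}(-1)^{|J|}\prod_{j\in J}h_j .$$
Then $|g|\le q^{-k}\prod_j(1+|h_j|)\le1$. For uniform $o$, any $m$ of the $h_j$ are independent with mean zero. Hence $\mathbb E_og=q^{-k}$.

Set $\lambda_i=g(o,p)$ on coded indices and $\lambda_i=0$ on inactive anchors. On each active pair, assign the values $q^{\ell/2}$ and $-q^{\ell/2}$ in random order, independently across pairs. Construct $f$ in the same way, with the same $p$ and independent orders. Let $\mathcal U=\mathcal V$ consist of normalized bases of $\operatorname{span}(\mathbf 1,\lambda)$ for all possible $\lambda$.

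*Step 3: Leverage and overlap.* The Gram matrix of $(1,\lambda_i)$ lies between $I/2$ and $2I$. Leverages are therefore at most $2(1+q^\ell)\le\mu$.

Fix any index, and consider the anchors that form an untreated cell with it. They are a union of pairs. Since $z\in w+\mathcal C_2$, they include at least a quarter of the active anchors, for every $p$. Averaging over $p$ shows that they also include at least a quarter of all anchors.

Their contribution to the Gram matrix of $(1,\lambda_i)$ is thus at least $I/8$. Lemma 1 applies to every candidate pair, with $\mathcal I$ the anchors and $c_1=1/16$. Assumptions 3–4 follow with $c_0=16^{-3}/90$.

*Step 4: The matrix $\varepsilon=O\circ(\lambda f')$ satisfies Assumption 2.* Every untreated cell has an anchor index, so $\mathbb E\varepsilon=0$. Also $\|\varepsilon\|\le\|\lambda\|\,\|f\|\le1$. By symmetry, it remains to show that
$$\mathbb E(\operatorname{avg}_i\varphi_i\varepsilon_{it})^2\le q^{-\ell m}\quad\text{for every }t\text{ and every fixed }\varphi\text{ with }\|\varphi\|=1.\tag{A5}$$

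Given $p$, the anchors' contribution to $\operatorname{avg}_i\varphi_iO_{it}\lambda_i$ has mean zero and variance at most $2q^\ell/N\le q^{-\ell m}/2$. If $t$ is coded, only anchors contribute and $|f_t|\le1$, so (A5) holds.

Suppose $t$ has label $(j,a)$. Then $f_t^2=q^\ell\mathbf 1\{t\text{ active}\}$. The left side of (A5) is therefore the second moment of $\operatorname{avg}_i\varphi_iO_{it}\lambda_i$ conditional on $t$ being active. The coded indices contribute $\frac12\mathbb E_o\,\psi(o)g(o,p)$, where $\psi(o)$ is the mean of $\varphi_iO_{it}$ over indices with label $o$. The function $\psi$ does not depend on $p$, and $\mathbb E_o\psi^2\le2$.

When $t$ is active, $h_j=1$ on the support of $\psi$. There the terms $J$ and $J\cup\{j\}$ of $g$ cancel whenever $j\notin J$ and $|J|<m$. Let $\chi(x)=(-1)^{\operatorname{Tr}x}$ be the standard additive character of $\mathbb F_q$. Using $h_{j'}=-\sum_{b\ne0}\chi(bz_{j'})$, we obtain on that support
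$$g(o,p)=q^{-k}\sum_{b\in\mathbb F_q^k:\ \operatorname{wt}(b)=m,\ b_j=0}\chi(b\cdot z).\tag{A6}$$

Fix one such $b$. Up to sign, $o\mapsto\chi(b\cdot z)$ is a character of the group $\mathcal C^{\ell+1}$. Two values $p$ and $\tilde p$ give the same character only if every $b\circ(p^l-\tilde p^l)$ lies in $\mathcal C^\perp$. These words have weight at most $m$, so they must vanish. Distinct restrictions of $p$ to the support of $b$ therefore give orthonormal functions of $o$.

Conditional on $t$ being active, that restriction is uniform on $q^{\ell m}$ values. Bessel's inequality gives
$$\mathbb E\Big\{\big(\mathbb E_o\,\psi(o)\chi(b\cdot z)\big)^2\,\Big|\,t\text{ active}\Big\}\le2q^{-\ell m}.$$
The sum in (A6) has at most $q^k$ terms. By Minkowski's inequality, the coded contribution has conditional second moment at most $q^{-\ell m}/2$. Its cross moment with the anchors' contribution is zero. This proves (A5).

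*Step 5: Two indistinguishable scenarios.* Set $Y(1)$ and the additive effects to zero. In the first scenario, $L=0$ and $\varepsilon=O\circ(\lambda f')$, so $ATT=0$. In the second, $\varepsilon=0$ and $L=\lambda f'$ is drawn from the prior in Step 2. Both satisfy Assumptions 1–4, and both produce $Y=O\circ(\lambda f')$.

Paired anchors cancel, so $\langle O,\lambda f'\rangle=0$ and $\operatorname{avg}\lambda=\operatorname{avg}f=q^{-k}/2$. In the second scenario, therefore, $ATT=-q^{-2k}/(4\pi)$ for every draw. Every estimator has worst-case mean absolute error at least $q^{-2k}/8$. By (A4), this is at least $K^{-1}\delta^{K/\log\mu}$ for an absolute constant $K$. ∎
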